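# Near-optimal accuracy from small disjoint subsets: the exact asymptotic error rate of phylogeny estimation on random trees

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Large phylogenies can be estimated by computing trees on disjoint subsets of the taxa and merging them. Some such methods are absolute fast converging (AFC), and so recover the whole tree when its edges are long enough. In practice some edges are too short, and methods are ranked by the fraction of edges they miss. It has not been known how small this fraction can be, or how much is lost by working on subsets.

**Results:** We answer both questions asymptotically for a uniformly random $n$-leaf tree whose edge lengths are i.i.d., with a continuous density on $[0,g]$ that is positive at zero. Sites evolve under the CFN model, or the GTR model with a known rate matrix. Given $k\ge(\log n)^C$ sites, the least expected fraction of missing edges, over all methods, is $(c^*+o(1))/\sqrt k$, and we give a formula for $c^*$. For every $\epsilon>0$, an AFC method comes within a factor $1+\epsilon$ of this optimum. It combines the distance matrix with trees on disjoint subsets whose size is bounded independently of $n$ and $k$, and takes $O(n^2\log n+nk)$ time given the distances. Under CFN, exact maximum likelihood has a strictly larger constant when $k$ grows sufficiently fast with $n$.

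**Keywords:** Phylogeny estimation, Disjoint tree mergers, Robinson–Foulds error, Absolute fast converging methods, Fisher information, Maximum likelihood

## Introduction

Likelihood-based phylogeny estimation is accurate but expensive, and maximum likelihood (ML) is NP-hard [1]. One way to scale it is to compute *constraint trees* on disjoint subsets of the taxa, and then merge them using distances or a rough tree [2–5]. Zhang, Rao and Warnow [2] proved that such a method can be absolute fast converging (AFC) [6, 7]. They ended by asking which AFC divide-and-conquer strategies make the best use of this approach.

The AFC property cannot settle that question, because it concerns exact recovery when edge lengths are bounded below. Simulation studies instead compare methods on trees that none of them recovers exactly, and count the missing edges. What one wants to know is whether a method working on small subsets can miss as few edges as the best analysis of the full alignment.

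Two lines of earlier work come closest. Gronau, Moran and Snir [8] and Daskalakis, Mossel and Roch [9] recover all edges longer than a threshold. On the random trees studied here, their bounds give an error rate of $\mathrm{polylog}(n)/\sqrt k$ for $n$ sequences of length $k$. Susko [10, 11] and Susko and Roger [12] derived normal approximations for resolving a short edge when the set of taxa is fixed. Bayes estimators [13] are optimal by definition, but depend on the posterior over all trees. None of these results gives the optimal error as $n$ grows, or shows that subsets can attain it.

We prove both for uniformly random trees with bounded i.i.d. edge lengths, whose density is continuous and positive at zero. Once $k$ exceeds a power of $\log n$, the optimal error rate is $(c^*+o(1))/\sqrt k$, and an AFC method using disjoint subsets of bounded size comes arbitrarily close to it (Theorem 7). Its total running time has the same order as the direct computation of the distance matrix.

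Two further results hold under the Cavender–Farris–Neyman (CFN) model. Below the Kesten–Stigum threshold and with polynomial sequence lengths, near-optimality extends to Yule–Harding trees, and in a local sense to every topology (Theorem 8). On uniform trees, if $k$ grows sufficiently fast, ML on bounded subsets matches ML on the full alignment to any desired precision, and the latter is strictly suboptimal (Theorem 9).

The main new ingredient is an *outgroup inequality* (Theorem 3). For resolving an edge inside a clade, a nearby outgroup supplies a fixed fraction of the information that the clade's true ancestral sequence would add. This fraction does not depend on how many unknown edge lengths the clade contains. Comparing revealed and hidden boundaries is a familiar device for inferring states on a known tree [14]. Here the comparison concerns the topology, and all edge lengths are unknown.

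## Background material

### The CFN model and absolute fast convergence

Let $T$ be an unrooted binary tree on $n\ge4$ labelled leaves, with edge lengths $w(a)\in(0,g]$. One site assigns a state $X_x\in\{\pm1\}$ to each vertex $x$. One vertex has a uniform state, and the state flips independently across each edge $a$ with probability $(1-\exp(-2w(a)))/2$. Thus $E[X_xX_z]=\exp(-2D(x,z))$, where $D$ is path length.

We observe $k$ independent sites at the leaves. The estimate $d(x,z)$ is $-\frac12\log$ of the empirical mean of $X_xX_z$, or $\infty$ if that mean is not positive. A method is *AFC* if, for all $f,g,\epsilon>0$, a number of sites polynomial in $n$ suffices to recover every tree with lengths in $[f,g]$ with probability $1-\epsilon$.

Let $\Delta(T)\le\log_2n$ be the largest number of edges from a vertex to its nearest leaf.

### Error rates

Except in Theorems 1–3 and Lemmas 1–2, the edge lengths are i.i.d. and independent of the topology. Their density $\rho$ is fixed, continuous on $[0,g]$, zero elsewhere, and has $\rho(0)>0$.

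**Definition 1** For a given distribution on topologies, $\mathrm{FN}(\Phi)$ is the expected fraction of the $n-3$ internal edges whose splits are missing from the tree returned by the method $\Phi$.

For binary outputs this is the expected normalized Robinson–Foulds error.

Contracting an internal edge $e$ gives a tree $T/e$ with a vertex $o$ of degree four. We call the four subtrees attached to $o$ its *branches*. Let $T^1,T^2,T^3$ be the three ways of reinserting $e$.

**Definition 2** For a positive probability vector $p$, set
$$\mathrm{miss}_p(\Phi;T,e)=\sum_{j=1}^3p_j\,P(\Phi\text{ misses the split of }e\mid\text{the topology is }T^j).$$
We omit $p$ when it is uniform. The *local error* $\mathrm{Err}(\Phi,T)$ is the average of $\mathrm{miss}(\Phi;T,e)$ over internal edges.

For uniformly random $T$, the three resolutions are equally likely given $T/e$. Hence
$$\mathrm{FN}(\Phi)=E\,\mathrm{Err}(\Phi,T).\tag{1}$$

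Let $\delta=\delta(e)$ be the least $h$ such that each branch has a leaf within $h$ edges of $o$, and put $\sigma=\exp(4g\delta)$.

### The information about a short edge

Fix $T/e$, its edge lengths $w$, and a finite set $U$ of vertices other than $o$. Let $P_w$ be the law of the states $X_U$ on $T/e$. Let $P_{j,t,w}$ be their law on $T^j$ when $e$ has length $t$. The three resolutions lie in the family
$$P_w+\sum_j(P_{j,y_j,w}-P_w),$$
which is smooth and positive for $y\in\mathbb R^3$ near zero.

For a direction $(y,v)$, where $v$ perturbs $w$, the *score* is the derivative of the log-probability at $(0,w)$. Write $\|y,v\|_U$ for its norm in $L^2(P_w)$.

**Definition 3** The *efficient information* $J(U)$ is the symmetric $3\times3$ matrix given by
$$y^\top J(U)y=\min_v\|y,v\|_U^2.$$
The *$r$-ball* is the part of $T/e$ within $r$ edges of $o$. Let $J_r^-$ be the information from the leaves of $T$ in this ball. Let $J_r^+$ be the information from those leaves together with all vertices exactly $r$ edges from $o$.

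Equivalently, $J(U)$ is the covariance of the *efficient scores* $s_1,s_2,s_3$. These are the scores for $y_1,y_2,y_3$, projected orthogonally to all edge-length scores. We write $\preceq$ for the positive semidefinite order.

**Lemma 1**

*(i) If every path from $o$ to $U$ contains a vertex of $U'$, then $J(U)\preceq J(U')$. In particular $J_r^-\preceq J_{r+1}^-\preceq J_{r+1}^+\preceq J_r^+$.*

*(ii) Let $U$ have one vertex in each branch, at distances $D_1,\dots,D_4$ from $o$, and put $b_i=\exp(4D_i)-1$. Then*
$$J(U)^{-1}=\tfrac1{16}\mathrm{diag}(b_1b_2+b_3b_4,\ b_1b_3+b_2b_4,\ b_1b_4+b_2b_3)+\tfrac1{64}\Big(\sum_{|S|\ge3}\prod_{i\in S}b_i\Big)\mathbf 1\mathbf 1^\top,$$
*where $S$ ranges over subsets of $\{1,2,3,4\}$.*

*(iii) If $U$ meets every branch, then $J(U)$ is positive definite. If also $U$ is the leaf set of the tree it spans, then the full Fisher matrix is nonsingular after vertices of degree two are suppressed.*

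*Proof* (i) The score of a function of the data is a conditional expectation of the original score, so its norm is no larger. This proves the case $U\subseteq U'$, and lets us assume that no vertex of $U'$ lies beyond another. A minimizing $v$ for $U'$ can be chosen to vanish beyond $U'$. The conditional law of $X_U$ given $X_{U'}$ then has derivative zero, so $\|y,v\|_U\le\|y,v\|_{U\cup U'}=\|y,v\|_{U'}$.

(ii) A flip-invariant law on $\{\pm1\}^4$ has seven coordinates, namely the moments $m_{ij}$ and $m_{1234}$. Put $\lambda_1=\log(m_{12}m_{34}/m_{1234})$, and define $\lambda_2,\lambda_3$ from the other pairings. The derivative of $\lambda_1$ is $-4(y_2+y_3)$. Thus $(\lambda_1-\lambda_2-\lambda_3)/8$ has derivative $y_1$, and similarly for $y_2,y_3$. The seven parameters $(y,D)$ are therefore local coordinates, and $J(U)^{-1}$ is the asymptotic covariance of these three expressions evaluated at the empirical moments.

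The variables $\zeta_i=\exp(2D_i)X_iX_o-1$ are independent, with mean zero and variance $b_i$. Linearizing the first expression gives
$$\tfrac14(\zeta_1\zeta_2+\zeta_3\zeta_4)+\tfrac18\sum_{|S|\ge3}\prod_{i\in S}\zeta_i.$$
Distinct monomials are orthogonal, which yields the formula.

(iii) The first claim follows from (i) and (ii). A direction with zero score thus has $y=0$. It also preserves all pairwise distances in $U$, so $v=0$. ∎

The matrix $J$ defines a Gaussian decision problem. We observe $Z\sim N(hJ\mathbf e_j,J)$, where $\mathbf e_j$ is a coordinate vector and $h>0$ is unknown, and must guess $j$.

**Definition 4** For positive definite $J$, let $R_p(J)$ be the infimum over decision rules $\psi$ of
$$\sum_jp_j\int_0^\infty P_{j,h}(\psi(Z)\ne j)\,dh.$$

**Lemma 2** *The infimum is positive and finite. It is attained by choosing the $j$ that maximizes*
$$\ell_j(Z)=p_j\int_0^\infty\exp(hZ_j-h^2J_{jj}/2)\,dh.\tag{2}$$
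*If $J\preceq\lambda J'$, then $R_p(J')\le\sqrt\lambda\,R_p(J)$. In particular, $R_p$ is continuous.*

*Proof* The integrand in (2) is the density of $Z$ relative to $N(0,J)$. The risk of $\psi$ is therefore the expectation of $\sum_{j\ne\psi(Z)}\ell_j(Z)$ under $N(0,J)$. This proves optimality and positivity. Choosing the largest coordinate of $J^{-1}Z\sim N(h\mathbf e_j,J^{-1})$ has error with Gaussian decay in $h$, which proves finiteness.

Adding independent noise to $J^{-1}Z$ simulates any smaller information matrix, so $R_p$ is nonincreasing. Rescaling $h$ gives $R_p(\lambda J)=\lambda^{-1/2}R_p(J)$. ∎

## Local constraint refinement (LCR)

### High-level description of LCR

The method has two parameters, a margin $\alpha>0$ and a radius $r\ge1$. It takes neither $\rho$ nor $g$ as input.

- Compute from $d$ a partially resolved tree, the *backbone*.
- Resolve each backbone vertex of degree four provisionally, using the Four Point Method.
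- Where that choice is doubtful, compute a constraint tree on the nearby leaves and use its resolution instead.
- Resolve all other vertices arbitrarily, and return the resulting binary tree.

### Computing the backbone

This step adapts the Mini Contractor and Extender routines of [9]. We run them only on the edges of a minimum spanning tree, a structure that also guides INC [2].

Put $\eta=k^{-1/3}$. Let $S$ be a minimum spanning tree for $d$, with largest weight $q_0$. For each edge $xx'$ of $S$, do the following.

1. Let $B=\{z:d(x,z)\le2q_0+1\}$. For $z\in B$, set $\varphi(z)=(d(x,z)-d(x',z))/2$.
2. For a leaf $z\notin B$, copy $\varphi$ from the first member of $B$ on the path in $S$ from $z$ to $x$.
3. Sort the values of $\varphi$. For each gap greater than $2\eta$, record the split of the leaves at that gap.

The backbone is the tree with the recorded splits. If a required distance is infinite or the splits are incompatible, LCR returns an arbitrary tree.

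### Computing and merging the constraint trees

Let $o$ be a backbone vertex of degree four. In each branch choose a leaf with the fewest edges to $o$. For each pairing of these four leaves, add the two distances within pairs. The provisional resolution is the pairing with the smallest sum. It is *decisive* if both other sums exceed it by more than $\alpha/\sqrt k$.

Let $U_o$ be the set of leaves within $r$ edges of $o$. We compute a constraint tree when the provisional resolution is not decisive, $U_o$ meets all four branches, and no other vertex of degree at least four is within $2r$ edges of $o$. The sets used are disjoint, and each has at most $2^{r+1}$ leaves.

Fit edge lengths $\hat w$ to the backbone restricted to $U_o$, by ordinary least squares on $d$. If these are not all positive and finite, keep the provisional resolution. Otherwise compute $J(U_o)$ and the efficient scores at $\hat w$, and set
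$$Z_j=k^{-1/2}\sum_{i=1}^k s_j(X^{(i)}_{U_o};\hat w),\tag{3}$$
where $X^{(i)}$ is site $i$. This is Neyman's efficient score statistic [15].

The constraint tree is the restricted backbone, with $o$ resolved by rule (2). The weights $p$ are uniform unless stated otherwise. To merge the constraint trees, we make the same resolutions in the backbone.

### LCR is absolute fast converging

**Theorem 1** *Suppose all edge lengths are at most $g$ and $k\ge\exp(300(g\Delta+1))$. With probability at least $1-n^2\exp(-k^{1/5}/2)$, the backbone is a contraction of $T$ that retains every edge longer than $4\eta$.*

*Proof* By Hoeffding's inequality, with the stated probability all empirical correlations are within $k^{-2/5}$ of their means. Put $q=9g\Delta+3$, so that $\exp(-2q)\ge k^{-1/15}$. The mean value theorem gives
$$|d(x,z)-D(x,z)|\le\eta\quad\text{whenever }\min\{d(x,z),D(x,z)\}\le q.$$

Assign to each vertex a nearest leaf. Adjacent vertices receive leaves at most $3\Delta$ edges apart, and these pairs connect all leaves. Hence $q_0\le3g\Delta+\eta$.

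Fix an edge $xx'$ of $S$. For $z\in B$, both $D(x,z)$ and $D(x',z)$ are at most $3q_0+1+2\eta\le q$. So $\varphi(z)$ is within $\eta$ of the position at which $z$ attaches to the path from $x$ to $x'$, measured from its midpoint. A gap greater than $2\eta$ therefore divides $B$ as some edge of this path does. Conversely, every edge of the path longer than $4\eta$ produces such a gap.

Let $a$ be an edge of this path, and let $zz'$ be an edge of $S$ whose ends are separated by $a$. The two paths in $T$ meet, so
$$D(x,z),\,D(x,z')\le D(x,x')+D(z,z')\le2q_0+2\eta.$$
Thus $z,z'\in B$. Step 2 therefore never copies a value across $a$, and the recorded split is the true one. Finally, $S$ is connected, so every edge of $T$ lies on the path of some edge of $S$. ∎

**Theorem 2** *For fixed $\alpha$ and $r$, LCR is AFC. Given $d$, it takes $O(n^2\log n+nk)$ time, with real operations at unit cost.*

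*Proof* Since $\Delta\le\log_2n$, polynomially many sites satisfy Theorem 1, make its failure probability at most $\epsilon$, and give $4\eta<f$. The backbone is then $T$.

Each edge of $S$ takes $O(n\log n)$ time and yields nested splits, represented by one tree. Two trees on the same leaves can be tested for compatibility and combined in $O(n)$ time [16]. Each vertex of degree four then takes $O(n+k)$ time. ∎

## Why small subsets are enough

### The outgroup inequality

**Theorem 3** *Let $a$ be an edge of $T/e$ of length at least $f>0$, and let $x$ be its end farther from $o$. Let $U$ be a set of vertices on the side of $a$ containing $o$, and $O$ a set on the other side. Suppose that an odd function $Y=Y(X_O)\in\{\pm1\}$ has $E[YX_x]=\beta>0$. Then*
$$J(U\cup\{x\})-J(U)\preceq K\big(J(U\cup O)-J(U)\big),\qquad K=\frac1{\beta^2(1-\exp(-4f))}.$$

*Proof* Let $M=E[X_x\mid X_U]$. Then $|M|\le\exp(-2f)$ and $\partial M/\partial w(a)=-2M$. Keep the function $Y$ fixed as the parameters vary. Since $Y$ is odd, $E[Y\mid X_U]=\beta M$ at all parameter values.

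Fix $y$, and let $v$ minimize $\|y,v\|_{U\cup O}$. A dot denotes the derivative in direction $(y,v)$. The chain rule for Fisher information, applied to $(X_U,Y)$, gives
$$\|y,v\|^2_{U\cup O}-\|y,v\|_U^2\ \ge\ E\frac{(\beta\dot M+\dot\beta M)^2}{1-\beta^2M^2}\ \ge\ E(\beta\dot M+\dot\beta M)^2.$$

We now transfer the change in $\beta$ to the edge $a$. Obtain $v'$ from $v$ by subtracting $\dot\beta/(2\beta)$ from $v_a$. This leaves the score of $X_U$ unchanged, and changes the derivative of $M$ to $\dot M+\dot\beta M/\beta$. Therefore
$$\|y,v'\|^2_{U\cup\{x\}}=\|y,v\|_U^2+E\frac{(\beta\dot M+\dot\beta M)^2}{\beta^2(1-M^2)}\le K\|y,v\|^2_{U\cup O}-(K-1)\|y,v\|^2_U.$$
The left side is at least $y^\top J(U\cup\{x\})y$. Since $K\ge1$, the right side is at most $Ky^\top J(U\cup O)y-(K-1)y^\top J(U)y$. ∎

We will iterate this along a path $o=x_0,x_1,x_2,\dots$. Given a set of observed vertices, let $U_i$ consist of those on the $o$-side of the edge $x_{i-1}x_i$, and put
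$$\Gamma_i=J(U_i\cup\{x_i\})-J(U_i).$$
By Lemma 1(i), the first term is nonincreasing in $i$ and the second is nondecreasing. Hence
$$0\preceq\Gamma_{i+1}\preceq\Gamma_i\preceq J_1^+.\tag{4}$$
If Theorem 3 applies at $x_i$ with $O=U_{i+1}\setminus U_i$, then the second term increases by at least $\Gamma_i/K$. In that case
$$\Gamma_{i+1}\preceq(1-1/K)\Gamma_i.\tag{5}$$

### The neighborhood of a typical edge

In this subsection $e$ is a uniformly chosen internal edge.

A *critical tree* is a random rooted tree in which each vertex independently has zero or two children, with equal probability. It is almost surely finite. Construct $T_\infty$ from an infinite path $o=x_0,x_1,\dots$ by attaching independent critical trees, each by an edge: three to $o$, and one to every other $x_i$. Give its edges i.i.d. lengths with density $\rho$.

**Lemma 3**

*(i) For every $T$, $P(\delta>h)\le48\cdot2^{-h}$ and $\delta\le1+\log_2n$. Hence $E2^\delta=O(\log n)$.*

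*(ii) For uniformly random $T$, $P(\delta>h)\le(2^h+3)2^{1-2^h}$. For each $r$, the shape of the $r$-ball converges in distribution to that in $T_\infty$.*

*Proof* (i) Root $T$ at a leaf. Call a directed edge $x\to x'$ *$h$-full* if no leaf on the side of $x'$ is within $h$ edges of $x$. For $h\ge1$, each downward $h$-full edge has two downward $(h-1)$-full children. So there are at most $2n2^{-h}$ downward $h$-full edges.

If the edge from $x$ to its parent is $h$-full, then the edge from that parent to the sibling of $x$ is $(h-1)$-full. This gives at most $6n2^{-h}$ $h$-full edges in total. Each starts a branch for at most two choices of $e$, and $n/(n-3)\le4$. Finally, a branch starting with an $h$-full edge has at least $2^h$ leaves.

(ii) Order the branches and all pairs of children at random, and forget the labels. This gives a uniform ordered forest of four binary trees with $n$ leaves. The number of such forests with $s$ trees is
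$$F(s,n)=\frac{s}{2n-s}\binom{2n-s}{n},\qquad\text{so}\qquad\frac{F(s+1,n)}{F(s,n)}=\frac{s+1}{s}\cdot\frac{n-s}{2n-s-1}\le\frac{s+1}{2s}.$$
A specified branch has no leaf within $h$ edges of $o$ with probability $F(2^h+3,n)/F(4,n)$. The tail bound follows.

The first three trees equal three given trees, with $m$ leaves in total, with probability $F(1,n-m)/F(4,n)\to\frac14\,2^{-(2m-3)}$. This is one quarter of their probability as independent critical trees. Summing over the four positions of the large tree accounts for all the mass. Given its size, the large tree is uniform. It converges locally to an infinite path with independent critical trees attached [17, Theorem 7.1]. ∎

Let $G_{r,\epsilon}$ be the event that $\delta\le r$ and $J_r^+\preceq(1+\epsilon)J_r^-$. It depends only on the $r$-ball and its edge lengths, and it increases with $r$.

**Theorem 4** *Fix $\epsilon>0$.*

*(i) In $T_\infty$, the matrices $J_r^-$ and $J_r^+$ almost surely converge to the same positive definite limit $J_\infty$. For uniformly random $T$, $\lim_r\lim_nP(G_{r,\epsilon})=1$.*

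*(ii) If $2\exp(-4g)>1$ (the Kesten–Stigum regime), then $\lim_r\inf_TP(G_{r,\epsilon})=1$, where the infimum is over all topologies.*

*Proof* Choose $f>0$ so that an edge has length at least $f$ with probability at least $1/2$.

(i) Observe the leaves and follow the infinite path. Almost surely there are infinitely many $i$ such that $w(x_{i-1}x_i)\ge f$ and the tree attached to $x_i$ is a single leaf. At these indices Theorem 3 applies with $\beta\ge\exp(-2g)$. By (4) and (5), $\Gamma_i\to0$.

Each $U_i$ is finite, so for all sufficiently large $r$,
$$J(U_i)\preceq J_r^-\preceq J_r^+\preceq J(U_i\cup\{x_i\}).$$
The two monotone limits therefore agree. They are positive definite by Lemma 1(iii). The last claim follows from Lemma 3(ii).

(ii) We first show that every subtree is a good outgroup, using the linear estimator of [18]. Let $O$ be the leaves reached from a vertex $x$ through one edge pointing away from $o$. Let $\mu(z)$ be the probability that a walk through that edge, choosing each subsequent child uniformly, ends at $z$. Put
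$$W=\sum_{z\in O}\mu(z)\exp(2D(x,z))X_z.$$
Then $E[WX_x]=1$. Two independent walks share $i$ edges with probability at most $2^{1-i}$, so
$$EW^2\le V:=\sum_{i\ge1}2^{1-i}\exp(4gi)<\infty.$$
For $M_O=E[X_x\mid X_O]$, Cauchy–Schwarz gives $E|M_O|\ge EM_O^2\ge1/V$. Let $Y$ be the sign of $M_O$, with ties decided by the state of a fixed leaf of $O$. Then $Y$ is odd and $\beta\ge1/V$. So Theorem 3 holds with a constant $K$ depending only on $f$ and $g$.

Next, root $T$ at a leaf and repeatedly detach a minimal subtree with at least $s$ vertices. This cuts at most $2n/s$ edges and leaves pieces with fewer than $2s$ vertices. The pieces incident to more than $b$ cut edges contain at most $8n/b$ vertices in total. Hence, except with probability $O(1/b+2^L/s)$, the edge $e$ lies in a piece incident to at most $b$ cut edges, all more than $L$ edges from $e$.

Call the outer ends of these cut edges *boundary vertices*. Start by observing the leaves of $T$ in the piece and all its boundary vertices. Then discard the boundary vertices one at a time.

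Discarding a boundary vertex $x_N$ loses the information $\Gamma_N$, computed along the path from $o$ to $x_N$. At most $b$ side subtrees of this path contain boundary vertices. The others have all their leaves observed. With probability tending to one as $L\to\infty$, each of the at most $b$ paths has at least $L/4$ edges of length at least $f$ among its first $L$ edges. By (4), (5) and Lemma 1(i), for $r\ge2s$ we then have
$$J_r^+-J_r^-\preceq b(1-1/K)^{L/4-b}J_1^+.$$

Finally, choose $H$ large and $f'$ small. By Lemma 3(i), with probability arbitrarily close to one, $\delta\le H$ and all four edges at $o$ have length at least $f'$. Lemma 1(i) and (ii) then give $J_1^+\preceq\Lambda J_r^-$ for $r\ge H$, with $\Lambda=\Lambda(H,f',g)$. Choosing $b$, then $L$, then $s$ large completes the proof. ∎

## Accuracy of LCR under the CFN model

### Bounds for one edge

Fix $T$ and $e$, and define
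$$L_{r,p}(T,e)=\rho(0)\,E\,R_p(J_r^+),$$
where the expectation is over edge lengths. For fixed $r$ the integrand is bounded. Indeed, by Lemma 1(i), $J_r^+$ dominates the information in a four-leaf star with all edge lengths $gr$.

**Theorem 5** *Fix $r$ and $p$. As $k\to\infty$, uniformly over $T$, $e$ and all methods $\Phi$,*
$$\sqrt k\,\mathrm{miss}_p(\Phi;T,e)\ge L_{r,p}(T,e)-o(1).$$

*Proof* Give the method $T/e$ and the sequences at all vertices defining $J_r^+$. Conditional on these sequences, the other data have a law that depends only on edge lengths outside the ball. Those lengths are independent of everything inside, so the other data can be simulated.

A tree contains at most one of the three possible splits of $e$. It therefore suffices to bound the error $B_k$ of a randomized rule $\psi_k$ that guesses $j$ from the ball. There are finitely many shapes of ball, so we may fix one.

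Let $\bar\rho$ be the joint density of its edge lengths $w$, and let $v\sim N(0,s^2I)$. Substitute $t=h/\sqrt k$, translate $w$ by $v/\sqrt k$, and average over $v$. This gives
$$\sqrt kB_k=\int\!dw\ E_v\sum_jp_j\int_0^\infty P^{\otimes k}_{j,h/\sqrt k,\,w+v/\sqrt k}(\psi_k\ne j)\ \rho\Big(\frac h{\sqrt k}\Big)\bar\rho\Big(w+\frac v{\sqrt k}\Big)dh,$$
where the integrand is zero outside the parameter range.

Fix $w$ with all coordinates in $(0,g)$. The full Fisher matrix $\mathcal I$ is nonsingular by Lemma 1(iii). We use the asymptotic representation theorem [19, Theorems 6.6 and 7.10] in the following form. Every subsequence of rules has a further subsequence along which, for each local parameter $u/\sqrt k$, the output law converges to that of one fixed randomized rule applied to $N(u,\mathcal I^{-1})$.

Here $u=(h\mathbf e_j,v)$. Averaging over $v$ turns the limit into the problem of Definition 4, with information $J^{(s)}$ given by
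$$y^\top J^{(s)}y=\min_v\big(\|y,v\|^2+|v|^2/s^2\big).$$
By Fatou's lemma, the lower limit of the integrand at $w$ is at least $\rho(0)\bar\rho(w)R_p(J^{(s)})$. Apply Fatou's lemma in $w$, and let $s\to\infty$. Since $J^{(s)}$ decreases to $J_r^+$, Lemma 2 and monotone convergence finish the proof. ∎

For the upper bound we assume
$$k\ge\exp(600(g\Delta(T)+1))(\log n)^7.\tag{6}$$
We have not optimized these constants.

**Theorem 6** *Fix $\alpha,r,\epsilon,p$, and suppose LCR uses weights $p$ at $o$. There is $C_1=C_1(\rho)$ such that, as $k\to\infty$ and uniformly over $T,e$ satisfying (6),*
$$\begin{aligned}\sqrt k\,\mathrm{miss}_p(\mathrm{LCR};T,e)\le{}&\sqrt{1+\epsilon}\,L_{r,p}(T,e)+C_1(\alpha+\sigma)P(G_{r,\epsilon}^c)\\&+C_1\sigma\exp\Big(-\frac{\alpha^2}{C_1\sigma^2}\Big)+C_12^{2r+\delta}k^{-1/6}+o(1).\end{aligned}$$
*For any weights and each resolution separately, the bound also holds with the first term deleted and $P(G_{r,\epsilon}^c)$ replaced by 1.*

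*Proof* Each resolution has $\Delta(T^j)\le\Delta(T)+1\le2\Delta(T)$. By (6), the conclusion of Theorem 1 fails with probability $o(k^{-1/2})$. When it holds, $e$ can be missed only if its length $t$ is at most $4\eta$.

There are at most $2^{2r+\delta+3}$ other edges with an end within $\max(2r,\delta)$ edges of $o$. The probability that $e$ and one of these edges both have length at most $4\eta$ is $O(2^{2r+\delta}k^{-2/3})$. This gives the fourth term.

Outside these events, if the backbone omits $e$, it agrees with $T/e$ throughout this neighborhood. LCR then applies its rule to sets of leaves determined by $T/e$. It suffices to bound the unconditional error probability of that rule.

Write $t=h/\sqrt k$, and let $\xi$ be the largest error in the six distances used for the provisional resolution. The corresponding correlations are at least $1/(2\sigma)$. By Hoeffding's inequality, for $u\le4\sqrt k$,
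$$P(4\sqrt k\,\xi\ge u)\le\Psi(u):=12\exp\big(-c\max(u,0)^2/\sigma^2\big),$$
with an absolute constant $c>0$.

In the true distances, the correct sum is smaller than the other two by $2t$. So the provisional resolution fails to be both correct and decisive with probability at most $\Psi(2h-\alpha)$. It is wrong and decisive with probability at most $\Psi(2h+\alpha)$.

The integrals of these bounds over $h>0$ are $O(\alpha+\sigma)$ and $O(\sigma\exp(-c\alpha^2/\sigma^2))$. As $\rho$ is bounded, this gives the second and third terms, and also the last assertion.

It remains to treat indecisive cases on $G_{r,\epsilon}$. Fix the ball, its lengths $w$, and $j,h$. Least squares is linear in $d$ and exact on additive distances, so $\hat w-w=O_P(k^{-1/2})$. If $\hat P$ is the empirical distribution of site patterns on $U_o$, then
$$\sqrt k(\hat P-P_{\hat w})=\sqrt k(\hat P-P_{j,t,w})+h\,\partial_tP_{j,0,w}-\sum_a\sqrt k(\hat w_a-w_a)\,\partial_aP_w+o_P(1).$$
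The statistic (3) is the integral of the efficient scores at $\hat w$ against the left side. These scores converge to their values at $w$, which integrate to zero against every $\partial_aP_w$. By the central limit theorem,
$$Z\Rightarrow N(hJ_r^-\mathbf e_j,\,J_r^-).$$

Ties in (2) have probability zero under this limit. The error probability of the subset rule thus converges to that of the optimal Gaussian rule, say $\pi_j(h,J_r^-)$. By dominated convergence, $\sqrt k$ times the remaining contribution has upper limit at most
$$\rho(0)\,E\Big[\mathbf 1_{G_{r,\epsilon}}\sum_jp_j\int_0^\infty\min\{\pi_j(h,J_r^-),\Psi(2h-\alpha)\}\,dh\Big].\tag{7}$$
On $G_{r,\epsilon}$ the sum is at most $R_p(J_r^-)\le\sqrt{1+\epsilon}\,R_p(J_r^+)$, by Lemma 2. The bound is uniform because there are finitely many shapes of ball. ∎

### The optimal error rate

**Theorem 7** *Let $T$ be uniformly random, let $g$ be arbitrary, and put*
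$$c^*=\rho(0)\,E\,R(J_\infty).$$
*Then $0<c^*<\infty$, and there is $C=C(g)$ such that the following hold whenever $n\to\infty$ and $k\ge(\log n)^C$.*

*(i) Every sequence of methods, even with knowledge of $\rho$ and unlimited time, has $\liminf\sqrt k\,\mathrm{FN}\ge c^*$.*

*(ii) For every $\epsilon>0$ there are $\alpha,r$, depending only on $\epsilon$ and $\rho$, for which $\limsup\sqrt k\,\mathrm{FN}(\mathrm{LCR})\le(1+\epsilon)c^*$.*

*In particular, $\inf_\Phi\mathrm{FN}(\Phi)=(c^*+o(1))/\sqrt k$.*

*Proof* By Lemma 3(ii), $EL_r(T,e)$ converges to $c_r=\rho(0)ER(J_r^+)>0$, evaluated in $T_\infty$. By Theorem 4(i) and Lemma 2, $c_r$ increases to $c^*$. Averaging Theorem 5 and using (1) proves (i).

Put $\kappa=(\log2)/(1200g)$ and $C=\max(14,2/\kappa)$. Then $(\log n)^7\le\sqrt k$. Since $\Delta\le\max_e\delta(e)$, condition (6) can fail only if some edge has $2^\delta\ge c'k^\kappa$, where $c'=c'(g)>0$. By Lemma 3(ii) and a union bound, this has probability at most $n\exp(-\Omega(k^\kappa))=o(k^{-1/2})$.

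Now average Theorem 6. By Lemma 3(ii), $\sigma$ is uniformly integrable. The last assertion of that theorem gives $\mathrm{FN}(\mathrm{LCR})=O(k^{-1/2})$, so $c^*<\infty$ by (i).

Choose $\alpha$ so that the mean of the third term is as small as desired. Then, using Theorem 4(i) and uniform integrability, choose $r$ so that the mean of the second term is as small as desired for large $n$. The mean of the fourth term is $O(k^{-1/6}\log n)=o(1)$. The mean of the first tends to $\sqrt{1+\epsilon}\,c_r\le\sqrt{1+\epsilon}\,c^*$. This proves (ii). ∎

### Other topologies

The Yule–Harding distribution gives a rooted labelled tree a probability proportional to $\prod_x(n_x-1)^{-1}$, where $n_x$ counts the leaves below the internal vertex $x$. For $m<n$, the expected number of vertices with $n_x=m$ is $2n/(m(m+1))$ [20, Chapter 3]. We estimate the unrooted tree.

For this distribution LCR uses the following weights. It sets aside the largest branch at $o$. The resolution that pairs two of the other branches, with $m$ and $m'$ leaves, receives weight proportional to $1/(m+m'-1)$.

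**Theorem 8** *Suppose $2\exp(-4g)>1$. For each $\epsilon>0$ there are $\alpha,r,n_0$ such that the following hold for $n\ge n_0$.*

*(i) For every topology $T$ and every $k$ satisfying (6), LCR with uniform weights has $\mathrm{Err}(\mathrm{LCR},T)\le(1+\epsilon)\inf_\Phi\mathrm{Err}(\Phi,T)$. The competing method may depend on $T$.*

*(ii) For Yule–Harding trees, if (6) holds with $\log_2n$ in place of $\Delta$, then LCR with the weights above has $\mathrm{FN}(\mathrm{LCR})\le(1+\epsilon)\inf_\Phi\mathrm{FN}(\Phi)$.*

*Proof* (i) Since $\exp(4g)<2$, Lemma 3(i) makes $\sigma$ uniformly integrable over all topologies. Average Theorems 5 and 6 over $e$, and choose $\alpha$ and $r$ as before, now using Theorem 4(ii). We have $L_r\ge L_1$, and $L_1$ is a positive constant. The small additive terms can therefore be absorbed into the factor $1+\epsilon$.

(ii) Let $H_s$ be the event that the root is not on $e$ and the three branches without the root have at most $s$ leaves in total. The count above gives $P(H_s^c)=O(1/s+1/n)$.

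Condition on the rooted tree with $e$ contracted. On $H_s$, for $n>2s$, the product formula shows that the probabilities of the three resolutions are exactly the weights LCR uses. Only finitely many weight vectors occur for each $s$, so Theorems 5 and 6 apply uniformly on $H_s$.

Theorem 5, with one fixed large $s$, shows that the optimal error is $\Omega(k^{-1/2})$. On $H_s^c$, the last assertion of Theorem 6 bounds the contribution to $\sqrt k\,\mathrm{FN}(\mathrm{LCR})$ by $O(E[(\alpha+\sigma)\mathbf 1_{H_s^c}])+o(1)$. After choosing $\alpha$, take $s$ large enough to make this negligible, and finish as in (i). ∎

## LCR with maximum likelihood constraint trees

Zhang, Rao and Warnow suggested computing the constraint trees by ML. Let LCR–ML be the variant that replaces rule (2) by the resolution of greatest maximized likelihood on $U_o$. Throughout, ML optimizes edge lengths over $[0,\infty]$ and breaks ties among topologies uniformly at random.

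**Theorem 9** *For uniformly random trees under CFN, there is a finite constant $c_{\rm ML}>c^*$ with the following properties.*

*(i) Exact ML on the full alignment has $\liminf_{n\to\infty}\liminf_{k\to\infty}\sqrt k\,\mathrm{FN}\ge c_{\rm ML}$.*

*(ii) For each $\epsilon>0$ there are $\alpha,r$ such that LCR–ML has $\limsup\sqrt k\,\mathrm{FN}\le(1+\epsilon)c_{\rm ML}$ whenever $n\to\infty$ and $k\ge(\log n)^C$.*

*Proof* We first recall the behavior of ML on a fixed tree with $t=h/\sqrt k$ (see also [11]). The fitted pattern distribution converges to $P_w$, so the fitted distances converge. With probability tending to one, the ML topology is therefore a resolution of $T/e$, and its edge lengths converge.

By the quadratic expansion of the log-likelihood, its maximum on $T^j$ exceeds that on $T/e$ by $\max(Z_j,0)^2/(2J_{jj})+o_P(1)$. When the limiting $Z_j$ is negative, the maximum is at $t=0$, since an interior maximum would have $\sqrt k\,\hat t=Z_j/J_{jj}+o_P(1)$. The limiting rule thus maximizes $Z_j/\sqrt{J_{jj}}$ if some $Z_j$ is positive, and otherwise chooses uniformly.

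For each $h$, the error probability of this rule is continuous in $J$. It is also at most $3\exp(-ch^2\lambda_{\min}(J))$ for an absolute $c>0$, by Gaussian tail bounds. Let $R_{\rm ML}(J)$ be its risk, and put $c_{\rm ML}=\rho(0)ER_{\rm ML}(J_\infty)$. Lemma 1 gives $R_{\rm ML}(J_\infty)=O(\sigma^2)$, so $c_{\rm ML}$ is finite by Lemma 3(ii).

The maximizer of (2) is almost surely unique, and the ML rule departs from it with positive probability on the negative orthant. By the proof of Lemma 2, $R_{\rm ML}(J)>R(J)$ for every $J$. Hence $c_{\rm ML}>c^*$.

The information from all $n$ leaves lies between $J_r^-$ and $J_r^+$, so it converges in distribution to $J_\infty$. Fatou's lemma, first in $k$ and then in $n$, proves (i).

For (ii), the proof of Theorem 6 gives (7) with $\pi_j$ the error probability of the ML rule. Let $n\to\infty$ and then $r\to\infty$. By Theorem 4(i) and domination by $\Psi$, the upper limit of the mean of (7) is at most $c_{\rm ML}$. The other terms are handled as in Theorem 7. ∎

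Ties are not the only source of this loss. Where $Z_1/\sqrt{J_{11}}=Z_2/\sqrt{J_{22}}>0$, we have $\ell_1/\ell_2=\sqrt{J_{22}/J_{11}}$. So if $J_{11}\ne J_{22}$, the two rules also disagree on an open set where the ML topology is unique.

## Extension to the generalized time reversible (GTR) model

Let $Q$ be a known rate matrix on finitely many states, with positive off-diagonal entries, reversible with respect to its stationary distribution $\pi$. Sites are stationary, and edge $a$ has transition matrix $\exp(w(a)Q)$.

Rescale time so that $Q\nu=-2\nu$ for a real vector $\nu$ with $E_\pi\nu^2=1$. Then $E[\nu(X_x)\nu(X_z)]=\exp(-2D(x,z))$. Define $d$ from these correlations, and compute scores under $Q$.

**Theorem 10** *Theorems 2 and 7 hold under this model, with constants that may also depend on $Q$.*

*Proof* Since $\nu$ is bounded, the Hoeffding bounds change only in their constants. Two other steps need replacing.

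First, the information in a four-leaf star is positive definite. Apply the inverses of the four transition matrices to the derivatives of its pattern distribution. An edge-length derivative becomes a signed measure on patterns with at least three equal states. The derivative for $12|34$ gives mass $\pi_iQ_{ij}>0$ to each pattern $iijj$ with $i\ne j$, and is otherwise supported on constant patterns. The other resolutions are analogous. A direction with zero score must therefore have $y=0$.

Second, Theorem 4(i) needs the outgroup inequality when $O$ is one leaf $z$ adjacent to $x$. Let the row vector $M$ be the conditional law of $X_x$ given $X_U$, and put $P=\exp(w(xz)Q)$. Obtain $v'$ by adding $v_{xz}$ to $v_a$. Since $\partial M/\partial w(a)=MQ$, the derivative of $M$ in direction $(y,v')$ is $N=\dot M+v_{xz}MQ$. The conditional law of $X_z$ is $MP$, and its derivative in direction $(y,v)$ is $NP$.

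The entries of $M$ are bounded below because $w(a)\ge f$. The matrix $P^{-1}$ is bounded because $w(xz)\le g$. Hence
$$\sum_i\frac{N_i^2}{M_i}\le K\sum_i\frac{(NP)_i^2}{(MP)_i}$$
for some $K=K(Q,f,g)\ge1$. This is the comparison of conditional informations used in Theorem 3, and the rest of that proof is unchanged. ∎

## Discussion

On the random trees considered here, likelihood calculations on small disjoint subsets lose an arbitrarily small fraction of the attainable accuracy. Distances locate the doubtful edges, and a bounded number of nearby sequences resolve a typical doubtful edge almost as well as the whole alignment could. For uniform topologies this holds for every $g$, including values beyond the Kesten–Stigum threshold. It also holds when the taxa vastly outnumber the sites.

The results are asymptotic. The exponent $C$ is large, we give no useful numerical bound on the radius $r$, and LCR has not been tested on data. It merges by refining a backbone, in the spirit of the Guide Tree Merger [4]. We have not shown that the voting merger of constrained INC is equally accurate. The strict gap between LCR and full ML is proved only when $k$ grows sufficiently fast, although the lower bound $c^*$ applies to ML throughout the range of Theorem 7.

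With a fixed edge-length density, most doubtful edges are isolated when $k$ is large. Rapid radiations instead produce clusters of short edges whose resolutions interact. It remains open how large the subsets must be in that setting.
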